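# Continuous $k$-step replica symmetry breaking in mixed $p$-spin Ising glasses in a field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many steps of replica symmetry breaking can appear at one continuous transition out of the replica symmetric phase of a mixed $p$-spin Ising glass, when the mixture of interactions may be varied freely. In a weak uniform field there is at most one. Every number $k$ occurs in a strong field, and the threshold field, in units of the temperature, is $2\ln k+O(\ln\ln k)$. The break point at such a transition tends to 1 exponentially fast in $k$.

&nbsp;

In 2001, Gillin and Sherrington (GS) [1] corrected the value given by de Oliveira and Fontanari [2] for the break point $x$ on the continuous one-step replica symmetry breaking (C1RSB) line of the Ising $p$-spin glass. They expanded in the difference of the two overlaps. Successive orders gave the replica symmetric (RS) equation, the Almeida–Thouless condition, and $x$. The next order, obtained with Nishimori [3], tests the stability of the one-step solution. We continue this expansion to all orders, and ask whether there are also continuous $k$-step (C$k$RSB) transitions.

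We take
$$\mathcal H=\sum_{p\ge2}\ \sum_{i_1<\dots<i_p}J_{i_1\dots i_p}\sigma_{i_1}\cdots\sigma_{i_p}-h\sum_i\sigma_i ,$$
with independent centred Gaussian couplings of variance $p!J_p^2/2N^{p-1}$. The temperature is 1 and $h\ge0$. The *mixture* $\xi(t)=\frac12\sum_{p\ge2}J_p^2t^p$ is assumed nonzero, with radius of convergence greater than 1. The order parameter is the Parisi measure $\mu$, the unique minimizer of the Parisi functional [4]. A *gap* is a bounded component of the complement of its support.

We say that *$k$ gaps open at $(\xi,h)$* if there are models $(\xi_n,h_n)\to(\xi,h)$ whose Parisi measures $\mu_n$ have at least $k$ gaps and whose supports shrink to a point $q$. Here $\xi_n\to\xi$ uniformly on $[0,1]$ with all derivatives. The break point $x$ is the limit of $\mu_n[0,t]$ for $t$ in a gap; we show below that it exists.

A *C$k$RSB transition* is a continuous path of polynomial mixtures $\xi_\epsilon$ of bounded degree, at fixed $h$, on which $\mu$ is one atom for $\epsilon\le0$ and consists of exactly $k+1$ atoms for $\epsilon>0$, these merging as $\epsilon\downarrow0$.

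**Theorem.** *There are absolute constants $h_0,h_1,c,C>0$ with the following properties.*

*(a) If $h\le h_0$, at most one gap opens at $(\xi,h)$, whatever the mixture.*

*(b) If $h\ge h_1$ and $1\le k\le h^{-2}e^{h/2}$, there is a C$k$RSB transition in the field $h$, with $0<x<1$.*

*(c) If $k\ge1$ gaps open at $(\xi,h)$, then*
$$1-x\le Ce^{-ck},\qquad k\le C(1+h)^5e^{h/2}.$$

Hence the infimum of the fields admitting a C$k$RSB transition is $2\ln k+O(\ln\ln k)$. The paths in (b) vary several couplings, and we do not claim that cooling a fixed mixture produces them.

The closest earlier result is that of Aronow and Lopatto [5], who construct zero-field $k$-step phases for every $k$. Their transitions add one atom at a time, far from the existing atoms. By (a), no zero-field phase with $k\ge2$ can be entered from the RS phase by the splitting of one atom. The support is also known for the Sherrington–Kirkpatrick model, which never has a gap [6], and for the pure models in zero field [7]. We know of no earlier C$k$RSB transition with $k\ge2$ in these models.

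&nbsp;

We begin with the self-consistent equations. For a compactly supported probability measure $\nu$ on $[0,\infty)$, put $\alpha(r)=\nu[0,r]$ and solve
$$u_r+\tfrac12(u_{yy}+\alpha u_y^2)=0,\qquad dY_r=\alpha u_y(r,Y_r)\,dr+dB_r,\qquad Y_0=h,$$
where $B$ is Brownian motion and $u=\ln\cosh y-r/2$ beyond the support. Write $U_j=\partial_y^ju(r,Y_r)$.

We use the following standard facts [6, Lemmas 2.1 and 3.1]. The $U_j$, $j\ge1$, are bounded and $0<U_2\le1$. For a polynomial $F$ in the $U_j$, the moment $\mathbb EF$ is continuous in $(r,h,\nu)$ for measures on a fixed compact interval. It is Lipschitz in $r$, with derivative $\mathbb E\,\mathcal D_{\alpha(r)}F$, where
$$\mathcal D_x=\frac12\sum_{i,j}U_{i+1}U_{j+1}\frac{\partial^2}{\partial U_i\partial U_j}-\frac x2\sum_j\sum_{i=1}^{j-1}\binom ji U_{i+1}U_{j-i+1}\frac{\partial}{\partial U_j}.\tag{1}$$

Define
$$\Gamma=\mathbb EU_1^2,\qquad \Psi(r)=\int_0^r\Gamma,\qquad W_\nu(t)=\sup_{r\ge0}\,[rt-\Psi(r)]\quad(0\le t\le1).$$
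Then $\Gamma'=\mathbb EU_2^2>0$. Beyond the largest support point $r_1$, the process $e^{r/2}\operatorname{sech}Y_r$ is a martingale, so $1-\Gamma(r)\le e^{-(r-r_1)/2}$. Hence $0\le W_\nu\le r_1+2$, and $W_\nu$ depends continuously on $(h,\nu)$ in the uniform norm. It vanishes on $[0,\Gamma(0)]$, and $W_\nu'=\Gamma^{-1}$ on $[\Gamma(0),1)$.

**Lemma 1.** *Let $\nu$ be the image of $\mu$ under $\xi'$. Then $\mu$ is the Parisi measure if and only if every point of its support minimizes $V=W_\nu-\xi$ on $[0,1]$. In that case $\Gamma(\xi'(t))=t$ on the support.*

*Proof.* The criterion of Jagannath and Tobasco [8, Corollary 3.6] is that every support point maximize
$$\int_0^t\xi''(z)\,[\Gamma(\xi'(z))-z]\,dz=(\Psi-\xi^*)(\xi'(t)),$$
where $\xi^*(r)=\max_{0\le t\le1}[rt-\xi(t)]$. The function $\Psi-\xi^*$ decreases beyond $\xi'(1)$. As the Legendre transform reverses inequalities, $\Psi-\xi^*$ and $\xi-W_\nu$ have the same maximum $m$.

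Put $r=\xi'(t)$. If $r$ maximizes the first function, then $t'=\Gamma(r)$ satisfies
$$\xi(t')-m\le W_\nu(t')=rt'-\xi^*(r)-m\le\xi(t')-m .$$
Strict convexity of $\xi$ gives $t'=t$, and $t$ maximizes the second function. Conversely, if $t$ maximizes the second, then $\xi^*(r)=rt-W_\nu(t)-m\le\Psi(r)-m$. ∎

For given $\nu$ this condition is linear in $\xi$. The RS equations are
$$s=\xi'(q),\qquad q=1-S(2),\qquad S(n)=\mathbb E\operatorname{sech}^n(h+\sqrt sZ),\tag{2}$$
with $Z$ standard Gaussian. Let $g_n(x)=\mathbb E\,\mathcal D_x^nU_1^2$, evaluated at $U_j=(\ln\cosh)^{(j)}(h+\sqrt sZ)$. Define polynomials $w_j(x)$ by inverting a formal series:
$$\gamma(\tau)=\sum_{n\ge0}g_n(x)\frac{\tau^n}{n!},\qquad s+\gamma^{-1}(t)=\sum_{j\ge0}w_{j+1}(x)\frac{(t-q)^j}{j!}.$$
The conditions that govern $k$ gaps are
$$\xi^{(j)}(q)=w_j(x)\quad(1\le j\le2k+1),\qquad \xi^{(2k+2)}(q)\le w_{2k+2}(x).\tag{3}$$
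Since $g_1=S(4)$ and $g_2=4S(4)-(4+2x)S(6)$, the cases $j=2,3$ read
$$\xi''(q)S(4)=1,\qquad x=\frac{S(4)}{S(6)}\left(2+\frac{\xi'''(q)}{2\xi''(q)^2}\right)-2.\tag{4}$$
For a pure model these are the Almeida–Thouless condition and the formula of GS. The inequality in (3) with $k=1$ is then the non-strict form of (33) of [3].

**Lemma 2.** *If $k\ge1$ gaps open at $(\xi,h)$, then the break point exists, (2) and (3) hold, and $q$ minimizes $W_{\delta_s}-\xi$.*

*Proof.* Equation (2) and the last assertion follow from Lemma 1 by continuity. We suppress the index $n$, and regard $\alpha$ and all moments as functions of $t=\Gamma(r)$.

Let $\mathcal A$ be the algebra of formal polynomials in the moments, the $\xi^{(j)}(t)$, and the reciprocals of $\mathbb EU_2^2$ and $\mathbb EU_2^3$. On the convex hull of the support, each element converges uniformly to its value for $\nu=\delta_s$, $t=q$. Its derivative is given by $\mathsf d_{\alpha(t)}$, where $\mathsf d_x$ is the derivation with
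$$\mathsf d_x\mathbb EF=\mathbb E\mathcal D_xF/\mathbb EU_2^2,\qquad \mathsf d_x\xi^{(j)}=\xi^{(j+1)}.$$
We have $V''=1/\mathbb EU_2^2-\xi''$, and $v_j(x)=\mathsf d_x^{\,j-2}V''$ tends to $w_j(x)-\xi^{(j)}(q)$. Moreover
$$v_3(x)=\kappa(x-\lambda),\qquad \kappa=2\,\mathbb EU_2^3/(\mathbb EU_2^2)^3>0,\qquad\lambda\in\mathcal A.\tag{5}$$
Put $L_0=\lambda$ and $L_{j+1}=(\mathsf d_xL_j)|_{x=\lambda}$. As $\mathsf d_x$ is affine in $x$,
$$L_j'=L_{j+1}+O(|\alpha-\lambda|).\tag{6}$$
For the same reason, induction gives $v_{j+3}(x)\equiv-\kappa L_j$ modulo $x-\lambda,L_1,\dots,L_{j-1}$, for $j\ge1$.

On a gap, $V''$ is smooth, has integral zero, and is nonnegative at both ends. It therefore vanishes somewhere, which gives the case $j=2$ of (3), and it has an interior minimum. Choosing such minima $t_1<\dots<t_k$ in $k$ gaps, we get
$$\alpha(t_i)=\lambda(t_i),\qquad L_1(t_i)\le0.\tag{7}$$
Thus $x=\lim\lambda$ exists. It remains to show that, in the limit, $L_1=\dots=L_{2k-2}=0$ and $L_{2k-1}\le0$.

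On an interval $[t_i,t_j]$ of length $\ell$, monotonicity of $\alpha$ bounds $|\alpha-\lambda|$ by the oscillation of $\lambda$. For large $n$, (6) then gives on that interval
$$\sup|\alpha-\lambda|\le2\ell\sup|L_1|.\tag{8}$$

The $t_i$ may cluster on several scales, so we prove the following by induction on $m\le k$. *Let $m$ consecutive points start at $t_*$ and span a length $\ell$. Suppose that along a subsequence there are numbers $0<\rho\le1$ and $N\ge\rho^{2k}$ with $\ell/\rho\to0$ and $\rho^jL_j(t_*)/N\to\beta_j\in\mathbb R$ for $1\le j<2k$. Then $\beta_1=\dots=\beta_{2m-2}=0$ and $\beta_{2m-1}\le0$.* The case $m=k$, $\rho=N=1$ finishes the proof, and the case $m=1$ is (7).

If the statement first fails at $m\ge2$, choose $d\le2m-1$ with $\beta_d\ne0$, and with $\beta_d>0$ if $d=2m-1$. Put $M=\max_{1\le j\le d}\ell^j|L_j(t_*)|$. Then $\ell^{2k}=o(M)$, and $\ell^jL_j(t_*)=o(M)$ for $d<j<2k$. By (6) and (8), along a further subsequence,
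$$\ell^jL_j(t_*+\ell z)/M\to Q^{(j-1)}(z)\quad(1\le j<2k),\qquad [\lambda(t_*+\ell z)-\lambda(t_*)]/M\to\int_0^zQ,$$
uniformly on $[0,1]$. Here $Q$ is a nonzero polynomial of degree at most $2m-2$, whose coefficient of $z^{2m-2}$ is nonnegative.

We may assume that the rescaled points converge to $z_1<\dots<z_l$, with multiplicities $m_i$. Since $z_1=0$ and $z_l=1$, every $m_i<m$. The induction hypothesis, applied with $(\rho,N)=(\ell,M)$, gives
$$Q=\tilde Q\prod_i(z-z_i)^{2m_i-2},\qquad \deg\tilde Q\le2l-2,\qquad \tilde Q(z_i)\le0.$$
By (7) and monotonicity of $\alpha$, we have $\int_{z_i}^{z_{i+1}}Q\ge0$. So $\tilde Q>0$ at some point of each of these intervals. The divided difference of $\tilde Q$ at the resulting $2l-1$ points is negative. But it equals the coefficient of $z^{2m-2}$ in $Q$, a contradiction. ∎

**Lemma 3.** *Let $\xi$ be a polynomial mixture with at least $2k+1$ nonzero coefficients. Suppose that (2) and (3) hold with $s>0$, $0<x<1$ and strict inequality, and that $q$ is the only minimizer of $W_{\delta_s}-\xi$. Then there is a C$k$RSB transition with $\xi_0=\xi$ and break point $x$.*

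*Proof.* For small $\epsilon>0$ put $\eta=\epsilon^{2k+1}$. Let $\nu$ have mass $x$ at $s$, mass $\eta$ at each $s+i\epsilon$ with $0<i<k$, and the remainder at $s+k\epsilon$. The points $q_i=\Gamma(s+i\epsilon)$ have spacings of order $\epsilon$.

On $[q_0,q_k]$ we have $\alpha=x+O(\eta)$ almost everywhere. The functions $W_j=\mathsf d_x^{\,j-2}W_\nu''$ therefore satisfy $W_j'=W_{j+1}+O(\eta)$, and $W_j\to w_j(x)$. Integrating $W_{2k+2}$ repeatedly, we find that $W_\nu$ differs by $O(\eta)$ in $C^2[q_0,q_k]$ from a function whose $j$th derivative tends uniformly to $w_j(x)$, for $1\le j\le2k+2$.

Take nodes from $q_0,q_0,\dots,q_k,q_k,t$, where $t\in[q_0,q_k]$. Any four of them span a length at least $c\epsilon$, so the error contributes $O(\eta\epsilon^{-2k})$ to any divided difference. Thus the divided differences of $W_\nu$ of order $j$ tend to $w_j(x)/j!$.

Adjust $2k+1$ fixed positive coefficients of $\xi$ to obtain $\xi_\epsilon$ such that $V=W_\nu-\xi_\epsilon$ has equal values and zero derivative at all the $q_i$. Written in divided differences, this linear system tends to a Wronskian system of distinct monomials at $q>0$, which is nonsingular. By (3), $\xi_\epsilon\to\xi$. The interpolation formula gives, on $[q_0,q_k]$,
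$$V(t)-V(q_0)=\frac{w_{2k+2}(x)-\xi^{(2k+2)}(q)+o(1)}{(2k+2)!}\prod_{i=0}^k(t-q_i)^2\ge0.$$

In particular $V''\ge0$ at $q_0$ and $q_k$. In a fixed neighbourhood of $q$ we have $0<\lambda<1$. There (5) gives $V'''<0$ to the left of $q_0$ and $V'''>0$ to the right of $q_k$, so $V\ge V(q_0)$. Outside this neighbourhood the same inequality follows from uniform convergence. By Lemma 1, the image of $\nu$ under $\Gamma$ is the Parisi measure of $\xi_\epsilon$.

For $\epsilon\le0$, choose two degrees $p>p'$ present in $\xi$ and put
$$\xi_\epsilon=\xi+\epsilon\,[(t/q)^p/p-(t/q)^{p'}/p'].$$
The bracket is minimal at $q$, so the Parisi measure remains $\delta_q$. ∎

&nbsp;

We can now treat weak fields.

*Proof of (a).* Each $g_n$ is a linear combination of $1$ and the $S(2i)$, and $1-iq\le S(2i)\le1$. As $q\to0$, it therefore tends to its value at $y=0$, where the odd $U_j$ vanish and $(U_2,U_4,U_6)=(1,-2,16)$. Repeated application of (1) gives
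$$\begin{aligned}
\mathcal D_x^2U_1^2&=U_3^2-2xU_2^3,\\
\mathcal D_x^3U_1^2&=U_4^2-12xU_2U_3^2+6x^2U_2^4,\\
\mathcal D_x^4U_1^2&=U_5^2-20xU_2U_4^2-30xU_3^2U_4+120x^2U_2^2U_3^2-24x^3U_2^5,\\
\mathcal D_x^5U_1^2&=U_6^2-30xU_4^3+300x^2U_2^2U_4^2+120x^4U_2^6+(\text{terms containing }U_3\text{ or }U_5).
\end{aligned}$$
The limiting series are thus
$$\gamma(\tau)=\tau-x\tau^2+(\tfrac23+x^2)\tau^3-(\tfrac{10}3x+x^3)\tau^4+(\tfrac{32}{15}+2x+10x^2+x^4)\tau^5+\cdots,$$
$$\gamma^{-1}(t)=t+xt^2+(x^2-\tfrac23)t^3+x^3t^4+(x^4-2x-\tfrac45)t^5+\cdots.$$
The last coefficient is at most $-4/5$ on $[0,1]$. If two gaps open, (3) requires $w_6(x)\ge\xi^{(6)}(q)\ge0$. Hence, for an absolute $q_*>0$,
$$q\ge q_*\quad\text{whenever two gaps open.}\tag{9}$$

On the other hand $s\le q\xi''(q)$, so (4) gives $sS(4)\le q$. This bounds $s$ for $h\le1$, because $sS(4)\to\infty$ uniformly as $s\to\infty$. At $h=0$ the strict Gaussian Poincaré inequality gives $q<sS(4)$ for every $s>0$. So $s$ and $q$ tend to zero with $h$, uniformly in $\xi$, and (9) fails for small $h$. ∎

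&nbsp;

In strong fields we work near $x=1$ and impose Nishimori's condition $s=h$. For $\nu=\delta_h$ and $r\ge h$, the symmetrized density of $Y_r$ is $e^{-r/2}\cosh y$ times that of $\sqrt rZ$. So for these $r$,
$$\Gamma(r)=\varphi(r):=1-e^{-r/2}\,\mathbb E\operatorname{sech}(\sqrt rZ).$$

We need the behaviour of $\varphi^{-1}$ near 1. The function
$$\Lambda(r)=-\ln(1-\varphi(r))=\tfrac r2+\tfrac12\ln(2\pi r)-\ln\int e^{-y^2/2r}\operatorname{sech}y\,dy$$
is analytic for large $\operatorname{Re}r$, with $\Lambda'=\frac12+O(1/|r|)$. It has an inverse $T$ on a half-strip $\operatorname{Re}\Lambda>\Lambda_0$, $|\operatorname{Im}\Lambda|<4$, with $|T'-2|\le1$.

Hence $\varphi^{-1}(t)=T(-\ln(1-t))$ extends to a disc $|t-1|\le\rho$ slit along $[1,1+\rho]$. It grows logarithmically at 1, and its imaginary part on the upper edge lies in $[\pi,3\pi]$. By Cauchy's formula, $\varphi^{-1}(t)/t$ differs by a function analytic near 1 from
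$$\frac1\pi\int_1^{1+\rho}\frac{\operatorname{Im}\varphi^{-1}(z+i0)}{z(z-t)}\,dz=\sum_{n\ge0}e_nt^n,\qquad e_n\ge c/n\quad(n\ge1).$$
As $\sum e_n=\infty$, we can fix $n_0\ge1$ so that
$$\varphi^{-1}(t)/t=\sum_{n\ge n_0}e_nt^n+R(t),\qquad R\text{ analytic near }1,\quad R(1)>0.\tag{10}$$

*Proof of (b).* Put $q=\varphi(h)$ and $\delta=1-q\asymp h^{-1/2}e^{-h/2}$. Let
$$d=\lfloor1/(\delta h^2)\rfloor,\qquad N=\lfloor d/(100\delta)\rfloor .$$
For large $h$ we have $2k\le d$.

We first show that $f=t^{1-n_0}R'$ agrees to order $d$ at $q$ with a polynomial $\sum_{n=0}^Nf_nt^n$ having $|f_n|\le Cd\delta$. Write $f(qe^z)=\sum\hat f_jz^j$, so that $|\hat f_j|\le C^{j+1}$. Agreement means that $\sum_n f_nP(n)q^n=\sum_jP^{(j)}(0)\hat f_j$ for every polynomial $P$ of degree at most $d$. By the Hahn–Banach theorem it suffices to prove
$$\Big|\sum_jP^{(j)}(0)\hat f_j\Big|\le Cd\delta\sum_{n=0}^N|P(n)|q^n.\tag{11}$$

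Let $\tilde P(z)$ be $P(z)$ times the Taylor polynomial of $q^z$ of degree $d$. Our choice of $N$ ensures $|\tilde P|\le2|P|q^z$ on $[0,N]$. In the supremum norm on this interval, Markov's inequality gives $\|\tilde P^{(j)}\|\le(8d^2/N)^j\|\tilde P\|$, where $8d^2/N\asymp d\delta\le h^{-2}$.

Since $P=q^{-z}\tilde P+O(z^{d+1})$, it follows that $|P^{(j)}(0)|\le(Cd\delta)^j\|\tilde P\|$. So the left side of (11) is at most $C\|\tilde P\|$. It also follows that $|\tilde P|\ge\|\tilde P\|/2$ at no fewer than $c/(d\delta)$ integers in $[0,N]$. This proves (11).

Now put
$$\tilde R(t)=R(q)+\int_q^t\sum_nf_nz^{n+n_0-1}dz.$$
Its coefficient of $t^n$ is $O(h^{-2}/n)$ for $n\ge n_0$. Its only other term is the constant $R(q)+O(h^{-2}\ln N)>0$. With $v=(t-q)/\delta\in[0,1]$, Taylor's theorem gives
$$|R-\tilde R|\le v^{d+1}\left[(C\delta)^{d+1}+\frac{(\delta(N+n_0))^{d+1}}{(d+1)!}\right]\le30^{-d}v^{d+1}.$$

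Let $M=\lceil1/\delta\rceil$ and $D(t)=3^{-d}t^M(t^M-q^M)^{2k+1}$. The coefficients of $D$ are at most $2(2/3)^d$ in modulus, and occur in degrees between $M$ and $(d+2)M$. On $[q,1]$ we have $t^M\ge1/3$ and $t^M-q^M\ge v/3$, so $D\ge9^{-d-1}v^{2k+1}$. For large $h$, therefore,
$$X(t)=t\Big(\sum_{n\ge n_0}e_nt^n+\tilde R(t)-D(t)\Big)$$
has nonnegative coefficients, infinitely many of them positive. By (10), $\varphi^{-1}-X$ lies between two positive multiples of $(t-q)^{2k+1}$ on $[q,1)$.

Fix $h$ and $k$. Define $\xi'$ by truncating $X$ at a high degree and adjusting $2k+1$ fixed positive coefficients, so that the equalities in (3) hold for some $x<1$. Since $w_{j+1}(1)=(\varphi^{-1})^{(j)}(q)$, the adjustments tend to zero as the degree grows and $x\uparrow1$. The inequality in (3) is then strict.

It remains to check that $q$ is the only minimizer of $V=W_{\delta_h}-\xi$. To the right of $q$, we have $V'=\varphi^{-1}-\xi'$. Its Taylor polynomial of degree $2k$ is $(1-x)(t-q)^2[\kappa/2+O(t-q)]$, and its remainder is positive on a fixed interval. Beyond that interval, $V'\ge\varphi^{-1}-X-o(1)>0$.

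On $(\Gamma(0),q)$ we have $\Gamma''=\mathbb EU_3^2>0$, so $V'$ is strictly concave. As $V'(q)=V''(q)=0$, it is negative there. Finally $V'=-\xi'<0$ on $(0,\Gamma(0)]$. Lemma 3 now applies. ∎

&nbsp;

For the upper bounds we show that the expansion diverges away from the situation just used. The symmetrized density of $h+\sqrt sZ$ is $b\chi(y)$, where
$$\chi(y)=\cosh(ay)\,e^{-\theta y^2/2},\qquad a=h/s,\qquad\theta=1/s,\qquad b=(2\pi s)^{-1/2}e^{-h^2/2s}.$$

Suppose that two gaps open. The Cauchy–Schwarz inequality for the coefficients of $\xi'$ gives $q^2\xi''^2\le\xi'(q\xi''+q^2\xi''')$ at $q$. By (4), $\xi'''/\xi''^2\le2$, and with (9) this yields $\theta\le\theta_0:=2+1/q_*$.

Equation (4) also gives $S(6)/S(4)\ge2/(2+x)\ge2/3$. This ratio is the mean of $\operatorname{sech}^2$ under the weight $\chi\operatorname{sech}^4$. By monotonicity of likelihood ratios, it decreases with $a$ and increases with $\theta$. It tends to zero as $a\to\infty$. For $a<4$ it tends to $(16-a^2)/20$ as $\theta\to0$, and this is less than $2/3$ at $a=7/4$. So there are absolute $a_0,\theta_1>0$ with
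$$0<\theta\le\theta_0,\qquad 0\le a\le a_0,\qquad a\le7/4\ \text{ if }\theta\le\theta_1.\tag{12}$$
The ratio is also bounded away from 1, so $x\ge c$. From (12), $\delta:=1-q\asymp g_1\asymp b$.

**Lemma 4.** *Uniformly under (12), for $0<x<1$ and $n\ge1$,*
$$x^2g_n(x)/b\ \ge\ n!\,(n-1)!\,\big[c\sin^2(\pi x)\,(2/5)^n-C\,3^{-n}\big].$$

*Proof.* Let $f_0=\cosh^xy$, $\psi_0=\chi/f_0$ and $\Phi(f)=f''-f'^2/f$. Consider the formal series $f=e^{-\tau\partial_y^2/2}f_0$ and $\psi=e^{\tau\partial_y^2/2}\psi_0$. Then $u=x^{-1}\ln f$ solves the Parisi equation with $\alpha=x$, and $\psi f$ solves the associated forward equation. Since $\Phi(f)=xfu_{yy}$ and $\mathcal D_xU_2=-x\mathcal D_xU_1^2$, integration by parts gives
$$[\tau^n]\int_0^\infty\psi\,\Phi(f)\,dy=-\frac{x^2g_n(x)}{2b\,n!}\qquad(n\ge1).\tag{13}$$
We realize this series by a function on a half-disc and estimate its imaginary part on the diameter.

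The functions $f_0,\psi_0$ are analytic off the cuts $\pm i[\pi/2,\infty)$, and are $O(e^{C|\operatorname{Re}z|})$ in $\Omega=\{|\operatorname{Im}z|<|\operatorname{Re}z|+3/2\}$. For small complex $\sigma$ and $\operatorname{Re}y\ge0$ put
$$H_\sigma F(y)=(2\pi\sigma)^{-1/2}\int e^{-\zeta^2/2\sigma}F(y+\zeta)\,d\zeta .$$
Every path used below has at most three straight pieces. It follows $\sqrt\sigma\,\mathbb R$ for $|\zeta|\le1/4$, satisfies $\operatorname{Re}(\zeta^2/\sigma)\ge c|\zeta/\sigma|$ beyond, and keeps $z=y+\zeta$ in $|\operatorname{Im}z|\le|\operatorname{Re}z|+5/4$.

Suppose that $F=O(e^{\beta\operatorname{Re}z+\beta'|\operatorname{Re}z|})$ in $\Omega$. Taylor's theorem shows that $H_\sigma F(y)$ has the asymptotic expansion $e^{\sigma\partial_y^2/2}F(y)$, each coefficient and remainder carrying a factor $O(e^{(\beta+\beta')\operatorname{Re}y})$. The same holds for $y$-derivatives. On $e^{\beta z}$ and $\chi(z)e^{\beta z}$, all these paths give the usual Gaussian formula.

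From now on $f=H_{-\tau}f_0=f_0\,(1+O(\tau))$ and $\psi=H_\tau\psi_0$. Expand $\cosh^{\pm x}z=(e^z/2)^{\pm x}(1+e^{-2z})^{\pm x}$ to a sufficiently high fixed order in $e^{-2z}$. As $\Phi(e^{xy})=0$, we obtain
$$\psi\,\Phi(f)=I(\tau,y)+O(e^{-\operatorname{Re}y}),\tag{14}$$
where $I$ is a finite sum of terms
$$c_{jj'}(\tau)\,e^{(x-2j)y}\,H_\tau\big(\chi(z)e^{-(x+2j')z}\big)(y),\qquad j\ge1,\ j'\ge0,$$
with $c_{jj'}$ entire and real on the real axis. The coefficients and remainders of the error term in (14) have the same decay.

For real $y\ge0$ and $|\tau|\le\tau_0$, the Gaussian formula gives $|I|\le Ce^{(a-2+C\tau_0)y-\theta y^2/4}$. By (12), $\int_0^\infty I\,dy$ is analytic and uniformly bounded on this disc if $\tau_0$ is small.

For $\operatorname{Im}\tau\ge0$ let $\omega=(-i\tau/|\tau|)^{1/2}$, with $|\arg\omega|\le\pi/4$. For $y\in\omega\mathbb R_+$ let the ends of both paths run parallel to $\pm\omega$, and define
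$$A(\tau)=\int_{\omega\mathbb R_+}[\psi\,\Phi(f)-I]\,dy.$$
Rescaling $y$ and $\zeta$ by $\sqrt\tau$ allows the contours to be held fixed locally. So $A$ is analytic in the upper half-disc, bounded, and continuous up to the boundary.

Its asymptotic coefficients $A_n$ can be computed by rotating the ray to $\mathbb R_+$. They are real and differ from (13) by $O(C^n)$. Cauchy's formula for $A$ and its reflection in the real axis gives
$$A_n=\frac1\pi\int_{-\tau_0}^{\tau_0}\operatorname{Im}A(\tau)\,\tau^{-n-1}d\tau+O(C^n).\tag{15}$$

First let $\tau>0$, so that $\omega=e^{-i\pi/4}$. Then $\psi$ is the ordinary heat evolution of $\psi_0$, which is entire, even, and real on both axes. Our estimates hold for it throughout $\Omega_1=\{\operatorname{Re}y\ge0,\ |\operatorname{Im}y|\le\operatorname{Re}y+1\}$. To see this, take the right end of the path horizontal, and lead the left end diagonally to the real axis and then along it.

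On $\Omega_1$ define $f_R=H_{-\tau}f_0$ by turning both ends of the path diagonally to the right. By (14), the integral of $\psi\Phi(f_R)-I$ can be rotated to $\mathbb R_+$, so it is real. The paths for $f$ and $f_R$ pass on opposite sides of the upper cut. Thus $f=f_R+\Delta$, with
$$\Delta(y)=\frac{-2i}{\sqrt{2\pi\tau}}\int_{\pi/2}^\infty e^{(y-iv)^2/2\tau}\sin(\pi lx)\,|\cos v|^x\,dv,\qquad l=\lfloor v/\pi+\tfrac12\rfloor .$$

It remains to integrate $\psi\,[\Phi(f_R+\Delta)-\Phi(f_R)]$. Move the ray to the segment $[0,-i]$ followed by $-i+\omega\mathbb R_+$. This is allowed because $\Delta$ is $O(e^{-(1+\operatorname{Re}y)/\tau})$ in between. As $(1+\pi/2)^2/2>3$, the new ray contributes $O(e^{-3/\tau})$.

On the segment we use the reflection $F^*(y)=\overline{F(-\bar y)}$, which commutes with $\Phi$. Let $\tilde\Delta(y)=-\Delta(-y)$, the contribution of the lower cut. Then $\Delta^*=-\Delta$ and $f_R^*=f_R+\Delta+\tilde\Delta$. On the imaginary axis, therefore,
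$$2\operatorname{Re}[\Phi(f_R+\Delta)-\Phi(f_R)]=\Phi(f_R+\Delta)+\Phi(f_R+\tilde\Delta)-\Phi(f_R)-\Phi(f_R+\Delta+\tilde\Delta).\tag{16}$$

For real $|w|\le1$ the interval $l=1$ dominates $\Delta(iw)$ and $\Delta'(iw)$. This is uniform in $x$, because $|\sin\pi lx|\le l\sin\pi x$. Hence $|\Delta(iw)|\le C\tau|\Delta'(iw)|$ and
$$c\,\tau^{1/2}\le\frac{-\Delta'(iw)}{\sin\pi x}\,e^{(\pi/2-w)^2/2\tau}\le C\tau^{-1/2}.$$
The second difference (16) is consequently $(2+o(1))\,\Delta'(y)\Delta'(-y)/f_0(y)$. At $y=-iw$ it is positive, with exponential factor $e^{-(\pi^2/4+w^2)/\tau}$. Also $\psi$ is bounded on the segment and exceeds $1/2$ near $0$. Since $dy=-i\,dw$ and $\pi^2/4<5/2$,
$$\operatorname{Im}A(\tau)\le-c\sin^2(\pi x)\,e^{-5/(2\tau)}+Ce^{-3/\tau}.$$

For $\tau<0$ the roles are exchanged. Now $\omega=e^{i\pi/4}$, $f$ is an ordinary heat evolution, and $\psi=\psi_R+\Delta_\psi$, where $\Delta_\psi$ is the analogous integral along the lower cut. The jump of $\psi_0$ there is $\pm2i\chi(iv)\sin(\pi lx)|\cos v|^{-x}$. The integral of $\sin(\pi x)|\cos v|^{-x}$ over a period is bounded uniformly in $x$.

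The term $\psi_R\Phi(f)-I$ again has a real integral. For $\Delta_\psi\Phi(f)$, move the ray to $[0,i]$ followed by $i+\omega\mathbb R_+$. On the segment, $\Phi(f)$ is real while $\Delta_\psi$ and $dy$ are imaginary, so its contribution is real. The new ray gives $|\operatorname{Im}A(\tau)|\le Ce^{-3/|\tau|}$. Substituting both estimates into (15) proves the lemma. ∎

*Proof of (c).* We may assume that $k$ is large. For $\nu=\delta_s$ and $r>s$ we have $\Gamma''\ge-2\Gamma'$, so $\Gamma(s+1)\ge q+g_1/3$. Thus $W_{\delta_s}'\le s+1$ on $[q,q+g_1/3]$, and the minimality in Lemma 2 gives
$$\sum_{j\ge2}\xi^{(j)}(q)\frac{(g_1/3)^j}{j!}\le\frac{g_1}3,\qquad\xi(1)\le2s+2.\tag{17}$$
All terms of the sum are nonnegative. Hence $\Xi(z)=\xi'(q+g_1z)-s=z+\cdots$ is analytic, with $|\Xi|\le1$, on a disc $|z|\le c_0$ of absolute radius. By (3),
$$\gamma(\Xi(z))=q+g_1z+O(z^{2k+1})\tag{18}$$
as formal series.

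Cauchy's estimates for the local inverse of $\Xi$ now give $|g_n(x)|\le C^nn!\,b$ for $1\le n\le2k$. Lemma 4 with $n=2k$, together with $x\ge c$, yields $1-x\le Ce^{-ck}$. This is the first assertion.

Suppose that the second fails, so that $k(1+h)^{-5}e^{-h/2}\to\infty$ along a sequence of models. Put
$$n_1=\lfloor k/\ln^2k\rfloor,\qquad n_2=\lfloor k/\ln^4k\rfloor.$$
At $U_j=(\ln\cosh)^{(j)}(y)$ we have
$$|\partial_x\mathcal D_x^nU_1^2|+|\partial_y\mathcal D_x^nU_1^2|\le(n+2)^{C(n+1)}\operatorname{sech}^2y.\tag{19}$$
Indeed, the indices in each monomial of $\mathcal D_x^nU_1^2$ sum to $2n+2$. If $\prod U_j$ is given the weight $\prod j!$, each application of (1) multiplies the weighted sum of absolute coefficients by at most $C(n+1)^4$. Finally $|U_j|\le C^jj!\operatorname{sech}^2y$ for $j\ge2$.

From (19) and the first assertion, $|g_n(1)|\le C^nn!\,b$ for $1\le n\le n_1$. At $x=1$ the series is explicit:
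$$1-\gamma(\tau)=b\,e^{-\tau/2}\sum_{n\ge0}\frac{m_n\tau^n}{2^nn!},\qquad m_n=\int\chi(y)\operatorname{sech}y\ \operatorname{sech}^{(2n)}(y)\,dy,\tag{20}$$
where the superscript denotes a derivative. So $|m_n|\le C^nn!$ for $1\le n\le n_1$.

By Cauchy's estimate, the region $|y|\ge10$ contributes $O(9^{-2n})$ to $m_n/(2n)!$. On $[-10,10]$ expand $\operatorname{sech}^{(2n)}$ in partial fractions. The terms with poles in the two half-planes contribute equally. For those with poles in the upper one, push the contour down to $\operatorname{Im}y=-\pi$, keeping its endpoints. This crosses the pole of $\operatorname{sech}y$ at $-i\pi/2$, and gives
$$|m_n|/(2n)!=4\pi^{-2n}e^{\theta\pi^2/8}\,|\cos(\pi a/2)|+O(4^{-2n}).$$
Take $n=n_1$. Along a subsequence we obtain $a=2l+1+O(e^{-cn_1})$ for a fixed integer $l\ge0$. In particular $s=h/a=O(\ln k)$.

When $a=2l+1$ exactly, $\cosh(ay)/\cosh y=\sum_{|j|\le l}(-1)^{l-j}e^{2jy}$. Then (20) shows that $\gamma$ is the Taylor series at $r=s$ of
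$$\varphi_l(r)=1-e^{-r/2}\,\mathbb EF(\sqrt rZ),\qquad F(y)=\sum_{|j|\le l}(-1)^{l-j}e^{2(j^2-l^2-l)s}\operatorname{sech}(y+2js).$$
Note that $\varphi_0=\varphi$. Using (19) to vary both $x$ and $h$, we get
$$|g_n(x)-\varphi_l^{(n)}(s)|\le Ce^{-cn_1}\qquad(0\le n\le n_2).\tag{21}$$

The contradiction will come from the following fact. *No power series $X$ with nonnegative coefficients, convergent in the unit disc and vanishing at $0$, satisfies $\varphi_l(X(t))=t$ on an open subinterval of $(0,1)$.*

Indeed, the identity would extend analytically to $(0,1)$. Since $\varphi_l$ is smooth up to $r=0$, we would have $X'(0)\ne0$, so the Taylor series of $\varphi_l$ at $0$ would converge. Then $\sum F^{(2n)}(0)r^n/(2^nn!)$ would converge for some $r>0$, and the even function $F$ would be entire. But $F$ has a pole at $i\pi/2$.

If $h$ is bounded along a subsequence, we may assume that $s$ converges in $(0,\infty)$ and $q$ in $(0,1)$. By (17), we may also assume that $\xi'$ converges locally uniformly in the unit disc. By (18) and (21), its limit is a series $X$ of the excluded kind.

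If $h\to\infty$, then $s\to\infty$, and (12) forces $l=0$. So $s-h\to0$ and $\delta\asymp h^{-1/2}e^{-h/2}$. The function $\varphi(s+\Xi(z))-q-g_1z$ is uniformly bounded on $|z|\le c_0$. By (18), it agrees to order $n_2$ with
$$\sum_{n\le n_2}[\varphi^{(n)}(s)-g_n(x)]\,\Xi(z)^n/n!,$$
which is $O(e^{-cn_1})$ on that disc by (21). The Schwarz lemma, applied to the difference, shows that the function is $O(2^{-n_2})$ on $|z|\le c_0/2$.

Since $(\varphi^{-1})'=O(1/\delta)$ near $q$, it follows that
$$G(t)=\int_q^t(\xi'-\varphi^{-1})$$
is $O(2^{-n_2})$ on a disc $|t-q|\le c\delta$. By (17), $G=O(h)$ on the fixed lens $\{|t|<1,\ |t-1|<\rho\}$.

The boundary of the lens is smooth near 1. So the small disc has harmonic measure at least $c'\delta$ as seen from any fixed compact subset of the lens, and the two-constants theorem gives $|G|\le Ch\,2^{-c'\delta n_2}$ on that subset. Eventually $k\ge h^5e^{h/2}$, so $\delta n_2\ge c\sqrt h$ and $G\to0$ locally uniformly.

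Thus $\xi'\to\varphi^{-1}$ on $(1-\rho,1)$. Having nonnegative coefficients, the $\xi'$ are then locally bounded in the unit disc. Any limit of them is again a series of the excluded kind. ∎

## Acknowledgments

Several devices are borrowed. The duality used in Lemma 1 is Toland's [9]. Testing the optimality conditions at an extremum inside a gap follows [6]. Matching a series with nonnegative coefficients to $\varphi^{-1}$ is familiar from the design of LT and Raptor codes [10], and we do not claim as new that $\varphi^{-1}$ has a negative Taylor coefficient. Equation (15) is the classical Cauchy–Heine formula.

## References

[1] P. Gillin and D. Sherrington, *Comment on 'Replica analysis of the p-spin interaction Ising spin-glass model'*, arXiv preprint (January 2001).

[2] V. M. de Oliveira and J. F. Fontanari, J. Phys. A **32**, 2285 (1999).

[3] P. Gillin, H. Nishimori and D. Sherrington, *Multispin Ising spin glasses with ferromagnetic interactions*, arXiv:cond-mat/0103292.

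[4] A. Auffinger and W.-K. Chen, Commun. Math. Phys. **335**, 1429 (2015).

[5] P. M. Aronow and P. Lopatto, *Replica symmetry breaking at arbitrary depth*, arXiv:2609.05317.

[6] P. Lopatto, *Parisi measure of the Sherrington–Kirkpatrick model with external field*, arXiv:2610.00127.

[7] Y. Zhou, *On the Gardner transition in the Ising pure p-spin glass II*, arXiv:2608.06523.

[8] A. Jagannath and I. Tobasco, Probab. Theory Relat. Fields **167**, 615 (2017).

[9] J. F. Toland, J. Math. Anal. Appl. **66**, 399 (1978).

[10] O. Etesami and A. Shokrollahi, IEEE Trans. Inf. Theory **52**, 2033 (2006).
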